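# The Price of Long-Term Fairness Is a Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker may be asked to treat groups almost equally at every step, and also to remove the inequality they have inherited. We determine the worst-case cost of doing both when groups follow the same nonlinear dynamics from different initial conditions. Suppose that one group, under random decisions, forgets its initial state in $\tau$ steps. We prove that all groups can be brought to exactly the same state in $\tilde O(\tau/\epsilon)$ steps, by decisions that never violate parity by more than $\epsilon$. The bound is independent of the state space, requires no continuity or monotonicity, and is polylogarithmic in the number of groups. For unknown dynamics in a class of eluder dimension $d$, with value span at most $\tau$, we give an online algorithm that uses no resets and obeys the constraint at every step. Its regret against the best *unconstrained* policy is $\tilde O(\tau d+\tau/\epsilon)$, regardless of the horizon. Both terms are optimal up to logarithmic factors. We extend the guarantee to disturbed dynamics. We also show, without any mixing assumption, that if unconstrained policies can always approach equality in a compact continuous system, then so can policies with any positive tolerance.

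## 1 Introduction

A classifier that is deployed repeatedly changes the population it classifies. Fairness can then be demanded of the *decisions* (e.g., similar acceptance rates) or of the *population* (e.g., similar qualification rates). These demands can conflict: in several models, parity of decisions preserves or widens the gap between groups (Coate and Loury, 1993; Mouzannar et al., 2019; Raab and Liu, 2021).

Yin et al. (2023) proposed to address this conflict by reinforcement learning (RL). In their simulations, an agent gives up immediate utility and steers the population to a better equilibrium. Their theorem bounds regret and cumulative unfairness by $\tilde O(\sqrt K)$ over $K$ episodes of a linear MDP. Since its benchmark is itself constrained, it does not say whether a fair policy can reach equality, how long that takes, or how much utility is lost.

Our primary contribution answers these questions for *equitable* populations, whose groups share one law of motion and differ only in their histories. **Under a per-step tolerance $\epsilon$, equality costs a single delay of about $\tau/\epsilon$ steps, where $\tau$ is the mixing time of one group** (Theorem 3.1). After this delay, all statistical parity criteria hold together and no further utility is lost to fairness.

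This does not follow by scaling down a large intervention, because the dynamics may undo each small push. Nor does it follow by giving all groups the same random decisions, which can preserve their differences forever. We instead build a plan backward in time. The Brunn–Minkowski inequality shows that the set of states that can be merged grows quickly.

Our secondary contributions are 1) an online algorithm for unknown dynamics whose regret does not grow with time (Theorem 3.4), 2) matching lower bounds (Theorem 3.5), and 3) extensions to groups with different dynamics and to systems that do not mix (Corollary 3.2 and Theorem 3.3).

### 1.1 Related Work

**Dynamics of Fairness in Machine Learning.** The closest precursor is Raab and Liu (2021). They show that disparities persist under group-independent classifiers in a replicator model, and they remove them by feedback with a tunable violation of equalized odds. Hu and Chen (2018), Mouzannar et al. (2019) and Zhang et al. (2020) give conditions for equality in particular low-dimensional models. Somerstep et al. (2024) show that steering a population can reconcile incompatible fairness criteria, but they do not constrain intermediate steps. Jabbari and Wang (2026) and Valdrighi et al. (2026) show that the price of fairness can disappear in specific models of score updates. We know of no earlier bound on the time to equality under a per-step constraint for general nonlinear dynamics.

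**Safe Reinforcement Learning.** For constrained linear MDPs, Zhou (2026) obtains $\tilde O(\sqrt K)$ bounds without Slater's condition or cancellation between episodes. Yu et al. (2026) treat constrained MDPs without resets. These results bound cumulative violations and compete with a constrained optimum. Our setting is incomparable to theirs: we allow arbitrary nonlinearity, but only small noise and weak interaction between groups. Our use of optimism, value span and eluder dimension is standard (Bartlett and Tewari, 2009; Russo and Van Roy, 2013; Wen and Van Roy, 2013).

**Synchronization and Control.** Growing preimages by averaging over words is the extension method for synchronizing automata (Kari, 2003; Steinberg, 2011; Berlinkov, 2012). There the inputs are identical, and the bounds are polynomial in the number of states. Isoperimetric growth of sets appears in Morris and Peres (2005) and, for weak controls in incompressible flows, in Burago et al. (2017). Shirikyan (2017) derives mixing from controllability, whereas we derive constrained controllability from mixing. Theorem 3.3 uses the enveloping semigroup of Ellis (1969) and a classical argument of Mal'cev, that a reflexive relation compatible with a group operation is transitive.

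## 2 Problem Formulation

**State, Action, and Policy.** There are $n\ge2$ groups. At time $t$, group $g$ has an observed state $s_t^g\in\mathcal S$, which describes its distribution of features and labels. The set $\mathcal S$ is any Borel subset of a separable Banach space. The group receives an action $a_t^g\in\mathcal A=[0,1]^m$, which specifies its classifier. The *disparity* at time $t$ is
$$\mathscr D_t=\max_{g,g'}\|a_t^g-a_t^{g'}\|_\infty .$$
A policy is **$\epsilon$-fair** if $\mathscr D_t\le\epsilon$ at every step.

The coordinates of the action select the notion of fairness. If a threshold classifier is specified by its acceptance rate, then $\mathscr D_t$ is the violation of demographic parity. If it is specified by its true-positive rate, then $\mathscr D_t$ is the violation of equal opportunity. When all states and all actions coincide, the groups have the same joint law of features, labels and predictions. Demographic parity, equalized odds, predictive parity and equal qualification rates then hold simultaneously.

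**Dynamics.** Groups evolve by a common Borel map:
$$s_{t+1}^g=f(s_t^g,a_t^g).$$
A *word* $w$ is a finite sequence of actions, and $f_w(x)$ is the state to which it leads from $x$. A *plan* gives each group a word, all of the same length. It *merges* the groups if they end in the same state.

**Assumption 2.1 (Mixing).** There is a nonempty compact convex set $K_0\subseteq\mathcal A^\tau$ such that, for $V$ uniform on $K_0$ and all $x,y\in\mathcal S$, the laws of $f_V(x)$ and $f_V(y)$ are within $1/2$ in total variation.

For $K_0=\mathcal A^\tau$, this says that one group under uniformly random actions mixes in $\tau$ steps. Other choices of $K_0$ allow, for example, random perturbations of a fixed schedule. The assumption involves neither fairness nor the joint behavior of groups. It permits several stable equilibria under a fixed classifier.

**Reward and Value Functions.** The reward is a known function $r:\mathcal S\times\mathcal A\to[0,1]$. Let $V_t^f(x)$ be the supremum of the total reward over $t$ steps from $x$, with no fairness constraint. We make the usual assumption for learning without resets, enlarging $\tau$ if necessary.

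**Assumption 2.2 (Bounded span).** $V_t^f(x)-V_t^f(y)\le\tau$ for all $t,x,y$.

**The Online Setting.** The learner knows a class $\mathcal F$ containing $f$, and acts along one trajectory of length $T$. We allow adversarial disturbances of size $\eta\ge0$:
$$\|s_{t+1}^g-f(s_t^g,a_t^g)\|\le\eta .$$
These can represent finite-population fluctuations, small differences between groups, or weak interaction. We measure
$$\operatorname{Regret}(T)=\sup_xV_T^f(x)-\min_g\sum_{t=1}^Tr(s_t^g,a_t^g),$$
$$\operatorname{Distortion}(T)=\sum_{t=1}^T\mathscr D_t,\qquad 
\operatorname{Gap}(T)=\sum_{t=1}^T\min\Big\{1,\max_{g,g'}\|s_t^g-s_t^{g'}\|\Big\}.$$
Regret compares the group with the lowest reward to an unconstrained policy started from the best state. Equality reached by permanently levelling down therefore has large regret.

**Definition 2.3 (Eluder dimension).** Fix $\gamma\ge0$. Let $d$ be the largest length of a sequence $x_1,\dots,x_d\in\mathcal S\times\mathcal A$ for which there are $f_0,f_1,\dots,f_d\in\mathcal F$ with
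$$\|f_i(x_j)-f_0(x_j)\|\le2\eta\quad(j<i),\qquad \|f_i(x_i)-f_0(x_i)\|>\gamma .$$

**Assumption 2.4 (Stabilizability).** For each $\hat f\in\mathcal F$ and each finite trajectory of $\hat f$, there is a feedback rule with the following property. Started from the same initial state, it keeps the state, action and reward within $\sigma$ of that trajectory, as long as all earlier transitions are within $2\gamma+\eta$ of the predictions of $\hat f$.

In the *exact case* $\eta=\gamma=0$, this holds automatically, and we take $\sigma=0$.

## 3 Algorithms and Analysis

We first treat known, undisturbed dynamics, then give the learning algorithm and the lower bounds. Proofs are in Appendix A. The notation $\tilde O$ hides logarithms of $n,m,\tau$ and $1/\epsilon$, but never of $T$.

### 3.1 Fair Merging

**Theorem 3.1 (Time to equality).** *Let $f$ satisfy Assumption 2.1 and let $\epsilon\in(0,1]$. From any initial states $s^1,\dots,s^n$, there is an $\epsilon$-fair plan that merges all groups in*
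$$M=O\Big(\frac\tau\epsilon\,\log^2\frac{nm\tau}{\epsilon}\Big)$$
*steps. Moreover, each state–action pair on the plan can be visited within $2D$ steps from the initial states by giving all groups one common word, where $D=O(\tau\log(n/\epsilon))$. The implied constants are absolute.*

Groups with different dynamics need not be equalizable. The effect of their initial conditions can still be removed.

**Corollary 3.2 (Different dynamics).** *Let group $g$ have its own map $f^g$ satisfying Assumption 2.1. Let $s^g$ be its actual state and $z^g$ any counterfactual state. There are an $\epsilon$-fair plan of length $\tilde O(n\tau/\epsilon)$ and a word $u$ of the same length such that the plan takes each $s^g$ to $f_u^g(z^g)$.*

Thus the population ends exactly where equal treatment would have taken it from the counterfactual start.

If no rate is required, mixing can be dropped. The next theorem applies, for example, to the space of all distributions on a compact set of features and labels.

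**Theorem 3.3 (Any positive tolerance suffices).** *Let $\mathcal S$ be a compact metric space, and let $f(\cdot,a)$ be continuous for every $a$. The following are equivalent.*

1. *Any two states can be brought arbitrarily close by unconstrained plans.*
2. *For every $\epsilon>0$ and $n$, any $n$ states can be brought arbitrarily close by $\epsilon$-fair plans.*

### 3.2 `MergeFair`

#### 3.2.1 Explicit Construction

Under Assumption 2.2, each model has a gain $\rho(f)=\lim_tV_t^f(x)/t$ that does not depend on $x$ (Lemma A.4). The algorithm works in epochs, each starting where the previous one ended. It assumes a planning oracle; we do not claim computational efficiency.

> **Algorithm 1: `MergeFair`.** Repeat until time $T$:
>
> 1. Let $\mathcal F'$ be the models within $\eta$ of every transition observed so far. During this epoch, call a pair $(s,a)$ *uncertain* if two models in $\mathcal F'$ differ there by more than $2\gamma$.
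> 2. Choose $\hat f\in\mathcal F'$ with $\rho(\hat f)\ge\sup_{\mathcal F'}\rho-1/T$.
> 3. **Merge.** Take an $(\epsilon/2)$-fair merging plan for $\hat f$ from Theorem 3.1. If the states are already equal, take the empty plan.
> 4. **Exploit.** Let $x$ be the planned common state. Append a common word of length $T$ whose reward from $x$ under $\hat f$ is at least $V_T^{\hat f}(x)-1$.
> 5. **Probe** (exact case only). If the merging part contains an uncertain pair, replace the whole plan by a common word of length at most $2D$ that visits this pair under $\hat f$.
> 6. Execute the plan, using the feedback of Assumption 2.4 for each group. End the epoch after the first step at which some group visits an uncertain pair.

Probing tests a doubtful prediction before a long merge is invested in it. This makes the costs of learning and of fairness additive.

#### 3.2.2 Analysis

**Theorem 3.4 (Boundedness).** *Let every model in $\mathcal F$ satisfy Assumptions 2.1 and 2.2, and let Assumption 2.4 hold with $\sigma\le\epsilon/4$. Take $M$ and $D$ from Theorem 3.1 at tolerance $\epsilon/2$. Then `MergeFair` is $\epsilon$-fair, and the following bounds hold deterministically.*

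*(a) In the exact case, all groups have identical states and actions after at most $2Dd+M$ steps, and*
$$\operatorname{Regret}(T)\le2Dd+M+(d+2)(2\tau+1)=\tilde O\Big(\tau d+\frac\tau\epsilon\Big),$$
$$\operatorname{Distortion}(T)\le\epsilon M/2=\tilde O(\tau).$$

*(b) In general,*
$$\operatorname{Regret}(T)\le(d+1)M+(d+2)(2\tau+1)+\sigma T,$$
$$\operatorname{Gap}(T)\le(d+1)M+2\sigma T,\qquad\operatorname{Distortion}(T)\le\epsilon(d+1)M+2\sigma T .$$

Yin et al. (2023) measure disparity by a squared difference. In the exact case at most $M$ steps have nonzero disparity, so $\sum_t\mathscr D_t^2=\tilde O(\tau\epsilon)$. In that measure, the total disparity of decisions can be made arbitrarily small, uniformly in $T$.

### 3.3 Lower Bounds

**Theorem 3.5 (Optimality).** *Let $n=2$ and $\tau\ge180$. There are an absolute constant $c>0$ and instances of the exact case, satisfying Assumptions 2.1 and 2.2 with $K_0=\mathcal A^\tau$ and $m=O(\log\tau)$, as follows.*

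*(a) For one known model and every $\epsilon\in(0,1]$, every $\epsilon$-fair policy needs at least $c\tau/(\epsilon\log\tau)$ steps to merge the groups, and has regret at least $c\min\{T,\tau/(\epsilon\log\tau)\}$. For $\epsilon=0$, the regret is at least $T/4$.*

*(b) For each $d\ge4$, there is a class of eluder dimension at most $d$ on which every learner, fair or not, has worst-case expected regret at least $c\min\{T,\tau d\}$.*

For large $T$, the minimax regret in the exact case is therefore $\tilde\Theta(\tau d+\tau/\epsilon)$. The first term is the cost of learning and the second is the cost of fairness.

Two features of Theorem 3.1 are essential. Mixing time cannot be replaced by unconstrained merging time, and groups cannot be allowed to compete strongly.

**Proposition 3.6.** *(a) For each $m$, there is a system in which any two states can be merged in one unconstrained step, but some pair needs $2^m-1$ steps at every tolerance $\epsilon<1$.*

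*(b) There is a symmetric system of two interacting groups whose joint state mixes in two steps under independent random actions, but in which no $\frac16$-fair policy ever closes an initial gap.*

## 4 Example Environments

### 4.1 Replicator Dynamics

Consider the synthetic population of Yin et al. (2023), with an added mutation rate $\mu\in(0,1/2)$. The state is the qualification rate $q\in[\mu,1-\mu]$, features are $X\sim\mathcal N(Y,1)$, and
$$q'=\mu+(1-2\mu)\frac{qW_1}{qW_1+(1-q)W_{-1}},\qquad W_y=\sum_{\hat y}U_{y,\hat y}\Pr(\hat Y=\hat y\mid Y=y).$$
The positive $2\times2$ matrix $U$ is unknown, and we assume that $W_1/W_{-1}$ varies with the threshold. The action is the acceptance rate or the true-positive rate. The reward is a weighted sum of the true-positive and true-negative fractions. Some mutation is needed, since otherwise $q=0$ and $q=1$ are absorbing and no policy can merge them.

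For a fixed threshold, selection translates the log-odds of $q$, and mutation contracts log-odds distances by the factor $1-2\mu$. Copying the thresholds of a reference trajectory therefore gives Assumption 2.2, and also Assumption 2.4 with $\sigma=O_\mu(\gamma+\eta)$.

A fixed threshold drives all states uniformly to a fixed point $q^*$. By continuity and compactness, random actions reach any neighborhood of $q^*$ at some fixed time with probability bounded below. Also $\partial_af(q^*,a)\ne0$ for some interior $a$. So from all states near $q^*$, the next state has density bounded below on a common interval. Iterating this overlap gives Assumption 2.1 for some finite $\tau$.

Let $\mathcal F$ consist of the matrices for which a given $\tau$ suffices. Agreement with a fixed model at one state–action pair is a homogeneous linear equation in $U\in\mathbb R^4$, which that model satisfies. Hence $d\le3$ in the exact case, and `MergeFair` reaches equal qualification rates with regret $\tilde O(\tau/\epsilon)$.

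### 4.2 Linearity of Dynamics

Distinct point masses are linearly independent. A deterministic linear MDP with $p$ features therefore has at most $p$ possible successor states at each step. This excludes the model above for every finite $p$.

Our results instead allow linearity in the parameters: $f(s,a)=W\phi(s,a)$ for an arbitrary feature map $\phi$ into $\mathbb R^p$. In the exact case, the features of a sequence in Definition 2.3 are linearly independent, so $d\le p$. Nonparametric classes are also allowed. If the models are $L$-Lipschitz and $\gamma\ge4\eta$ is positive, the points of such a sequence are $\gamma/(4L)$-separated. Then $d$ is at most the corresponding packing number.

**Concluding remarks.** In an equitable population that mixes, approximate parity delays equality by about $\tau/\epsilon$ steps and has no lasting cost. We leave open the efficient computation of merging plans, and the price of fairness when groups receive large independent shocks.

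## References

- P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- M. Berlinkov. Synchronizing automata on quasi Eulerian digraph. arXiv:1203.3402, 2012.
- D. Burago, S. Ivanov and A. Novikov. A survival guide for feeble fish. *Algebra i Analiz*, 2017.
- S. Coate and G. Loury. Will affirmative-action policies eliminate negative stereotypes? *American Economic Review*, 1993.
- R. Ellis. *Lectures on Topological Dynamics*. Benjamin, 1969.
- R. Gardner. The Brunn–Minkowski inequality. *Bulletin of the AMS*, 2002.
- N. Hindman and D. Strauss. *Algebra in the Stone–Čech Compactification*. De Gruyter, 1998.
- L. Hu and Y. Chen. A short-term intervention for long-term fairness in the labor market. *WWW*, 2018.
- S. Jabbari and C. Wang. Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227, 2026.
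- J. Kari. Synchronizing finite automata on Eulerian digraphs. *Theoretical Computer Science*, 2003.
- B. Morris and Y. Peres. Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields*, 2005.
- H. Mouzannar, M. Ohannessian and N. Srebro. From fair decision making to social equality. *FAT\**, 2019.
- R. Raab and Y. Liu. Unintended selection: Persistent qualification rate disparities and interventions. *NeurIPS*, 2021.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- A. Shirikyan. Controllability implies mixing I. *Russian Mathematical Surveys*, 2017.
- S. Somerstep, Y. Ritov and Y. Sun. Algorithmic fairness in performative policy learning: Escaping the impossibility of group fairness. *FAccT*, 2024.
- B. Steinberg. The averaging trick and the Černý conjecture. *International Journal of Foundations of Computer Science*, 2011.
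- G. Valdrighi, I. Valera and M. Raimundo. The delayed societal cost of unfairness. arXiv:2611.26030, 2026.
- Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.
- T. Yin, R. Raab, M. Liu and Y. Liu. Long-term fairness with unknown dynamics. arXiv:2304.09362, 2023.
- K. Yu, B. Baek and D. Lee. Learning weakly communicating average-reward CMDPs: Strong duality and improved regret. arXiv:2605.11586, 2026.
- X. Zhang, R. Tu, Y. Liu, M. Liu, H. Kjellström, K. Zhang and C. Zhang. How do fair decisions fare in long-term qualification? *NeurIPS*, 2020.
- Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.

## A Proofs

### A.1 Proof of Theorem 3.1

**Outline.** We divide time into blocks. Each block has a nominal word, from which every group may deviate by $\epsilon/2$. Working backward from one target state, we choose the nominal words so that the set of states that can reach the target grows from measure $\alpha$ to about $\alpha^{1-\epsilon/2}$ with each block.

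Set
$$\theta=\frac\epsilon2,\qquad\delta=\frac{\theta}{16n},\qquad D=\tau\lceil2\log_2(1/\delta)\rceil .$$
Let $K=K_0^{D/\tau}\subseteq\mathcal A^D$, and let $\lambda$ be the uniform probability measure on this convex set, within its affine hull. Let $P(y,\cdot)$ be the law of $f_V(y)$ for $V\sim\lambda$, and put $\nu=P(s^1,\cdot)$. The largest total variation distance between rows of a kernel is submultiplicative under composition. Hence
$$\|P(y,\cdot)-\nu\|_{\rm TV}\le\delta^2\qquad\text{for all }y. \tag{1}$$

Write $R_y=\{f_v(y):v\in K\}$. Lemma A.3 below selects a Borel set $C\subseteq R_{s^1}$ of typical states. For $w\in K$ and Borel $A\subseteq\mathcal S$, define
$$\operatorname{Pre}_w(A)=\{y\in C:\ f_v(y)\in A\text{ for some }v\in K\text{ with }\|v-w\|_\infty\le\theta\}.$$
Sets defined by such existential quantifiers are analytic, jointly in their parameters. They are therefore universally measurable, and Fubini's theorem applies to them. We use two lemmas, proved in A.2.

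**Lemma A.1 (Seed).** *There are $z\in\mathcal S$ and $w\in K$ with $\nu(\operatorname{Pre}_w(\{z\}))\ge\theta^{mD}/2$.*

**Lemma A.2 (Growth).** *For every Borel $A\subseteq C$ with $\nu(A)>0$, there is $w\in K$ with*
$$\nu(\operatorname{Pre}_w(A))\ge(1-2\delta)\,\nu(A)^{1-\theta}.$$

*Proof of the theorem.* Put $A_0=\{z\}$. Apply Lemma A.1 once and then Lemma A.2 repeatedly. This gives words $w_1,w_2,\dots$ and Borel sets $A_j\subseteq\operatorname{Pre}_{w_j}(A_{j-1})$, each chosen with the same measure as the set containing it.

Let $\ell_j=\ln(1/\nu(A_j))$. Since $\theta\le1/2$ and $-\ln(1-2\delta)\le4\delta$,
$$\ell_1\le2mD\ln(1/\theta),\qquad\ell_{j+1}\le(1-\theta)\ell_j+4\delta .$$
For $J=1+\lceil\theta^{-1}\ln(8nmD\ln(1/\theta))\rceil$, it follows that
$$\ell_J\le e^{-\theta(J-1)}\ell_1+\frac{4\delta}\theta\le\frac1{4n}+\frac1{4n}.$$
Thus $\nu(A_J)\ge1-1/(2n)$. By (1), $P(s^g,A_J)>1-1/n$ for each $g$. A union bound gives a single word in $K$ that takes all $n$ groups into $A_J$. Play this word first.

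Then, for $j=J,\dots,1$, give each group a word within $\theta$ of $w_j$ that takes it from $A_j$ into $A_{j-1}$. Actions of different groups differ by at most $2\theta=\epsilon$, and all groups end at $z$. The length is $M=(J+1)D$, which has the stated order.

Finally, the first block is a common word. Every later block starts at states in $C\subseteq R_{s^1}$. Any pair visited in such a block is therefore visited by group 1 under a concatenation of two words of $K$, which we may give to all groups. ∎

### A.2 Proofs of Lemmas A.1 and A.2

The multiplicative Brunn–Minkowski inequality (Gardner, 2002) states that
$$\operatorname{vol}((1-\theta)B+\theta K)\ge\operatorname{vol}(B)^{1-\theta}\operatorname{vol}(K)^\theta$$
for nonempty bounded sets, provided all three sets are measurable.

Let $B\subseteq K$ be nonempty and Borel. Let $B^+$ be the set of $w\in K$ with $\|w-v\|_\infty\le\theta$ for some $v\in B$. As $K$ is convex with diameter at most 1, $B^+$ contains $(1-\theta)B+\theta K$. That set in turn contains a translate of $\theta K$. Therefore
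$$\lambda(B^+)\ge\max\{\lambda(B)^{1-\theta},\ \theta^{mD}\}. \tag{2}$$

Given $A$, put $B_y=\{v\in K:f_v(y)\in A\}$, so that $\lambda(B_y)=P(y,A)$. For $y\in C$, we have $y\in\operatorname{Pre}_w(A)$ exactly when $w\in B_y^+$, with $\emptyset^+=\emptyset$. Hence
$$\int_K\nu(\operatorname{Pre}_w(A))\,\lambda(dw)=\int_C\lambda(B_y^+)\,\nu(dy). \tag{3}$$

The additive error in (1) is too large to be useful for small sets $A$. The next lemma turns it into a relative error for subsets of $C$.

**Lemma A.3 (Typical states).** *There is a Borel set $C\subseteq R_{s^1}$ with $\nu(C)\ge1-\delta$ and the following property. For every Borel $A\subseteq C$ with $\nu(A)>0$, there is a Borel function $h:\mathcal S\to[0,1]$ with*
$$P(y,A)\ge\nu(A)h(y)\ \text{ for $\nu$-almost every }y,\qquad\int_Ch\,d\nu\ge1-2\delta .$$

*Proof.* By (1), the measures $\nu(dy)P(y,dz)$ and $\nu\otimes\nu$ are within $\delta^2$ in total variation. Their minimum has a density $q(y,z)\in[0,1]$ with respect to $\nu\otimes\nu$, and $\iint(1-q)\,d\nu\,d\nu\le\delta^2$. By Markov's inequality, the set of $z$ with
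$$\int(1-q(y,z))\,\nu(dy)\le\delta$$
has measure at least $1-\delta$. Since $\nu(R_{s^1})=1$, it has a Borel subset $C\subseteq R_{s^1}$ of the same measure.

Define $h(y)=\nu(A)^{-1}\int_Aq(y,z)\,\nu(dz)$. The first inequality holds because $\nu(dy)P(y,dz)$ dominates $q\cdot(\nu\otimes\nu)$. For each $z\in C$ we have $\int_Cq(y,z)\,\nu(dy)\ge1-2\delta$. Averaging over $z\in A$ gives the second inequality. ∎

*Proof of Lemma A.1.* Since $P(y,R_y)=1$, (1) gives $\nu(R_y)\ge1-\delta^2$ for every $y$. By Fubini's theorem, some $z$ satisfies
$$\nu\{y\in C:z\in R_y\}\ge(1-\delta)(1-\delta^2)\ge\tfrac12 .$$
Take $A=\{z\}$. For these $y$, the set $B_y$ is nonempty. By (2), the right side of (3) is at least $\theta^{mD}/2$. Some $w$ attains at least this average. ∎

*Proof of Lemma A.2.* Take $h$ from Lemma A.3. Since $0\le h\le1$, (2) gives, for almost every $y$,
$$\lambda(B_y^+)\ge P(y,A)^{1-\theta}\ge\nu(A)^{1-\theta}h(y)^{1-\theta}\ge\nu(A)^{1-\theta}h(y).$$
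The right side of (3) is thus at least $(1-2\delta)\nu(A)^{1-\theta}$. Again, some $w$ attains at least the average. ∎

### A.3 Proof of Corollary 3.2

Give each group a virtual copy, started at $z^g$, and proceed in rounds $g=1,\dots,n$. In round $g$, apply Theorem 3.1 to the map $f^g$ and the current states of group $g$ and its copy. This gives words $v,v'$ with $\|v-v'\|_\infty\le\epsilon$ that merge them. Give $v$ to group $g$. Give $v'$ to all other groups and to all copies.

A group that already equals its copy continues to do so. After $n$ rounds every group equals its copy, and all copies have received the same word $u$. ∎

### A.4 Proof of Theorem 3.3

Clearly (2) implies (1). Assume (1) and fix $\epsilon>0$.

Give $\mathcal S^{\mathcal S}$ the topology of pointwise convergence, which is compact and Hausdorff. Composition $(p,q)\mapsto pq$ is continuous in $p$ for fixed $q$. It is continuous in $q$ when $p$ is a continuous map. Let $\mathcal E$ be the closure of the maps $f_w$. Let $\Sigma\subseteq\mathcal E^2$ be the closure of the pairs $(f_v,f_w)$ with $v,w$ of equal length and $\|v-w\|_\infty\le\epsilon$.

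Taking limits first in the right factor and then in the left shows that $\mathcal E$ and $\Sigma$ are semigroups. Also $(p,p)\in\Sigma$ for every $p\in\mathcal E$.

Every compact Hausdorff semigroup $\mathcal E$ in which the maps $p\mapsto pq$ are continuous has an idempotent $e$ such that $\Gamma=e\mathcal Ee$ is a group (Hindman and Strauss, 1998, Theorem 1.59 and Corollary 2.6). The relation $\Sigma$ is transitive on $\Gamma$, because for $p,q,p'\in\Gamma$,
$$(p,q)\,(q^{-1},q^{-1})\,(q,p')=(p,p').$$

Fix $x,y\in\mathcal S$. Apply (1) to $e(x)$ and $e(y)$. This gives pairs of equal-length words $v_j,w_j$ with $\operatorname{dist}(f_{v_j}(e(x)),f_{w_j}(e(y)))\to0$. Let $N=\lceil1/\epsilon\rceil$ and
$$u_j^i=(1-i/N)v_j+(i/N)w_j,\qquad0\le i\le N .$$
Along a subnet, $f_{u_j^i}\to p_i\in\mathcal E$ for all $i$. Then $(p_i,p_{i+1})\in\Sigma$ and $p_0e(x)=p_Ne(y)$.

Each pair $(ep_ie,ep_{i+1}e)$ lies in $\Sigma\cap\Gamma^2$. By transitivity, $(ep_0e,ep_Ne)\in\Sigma$. This pair sends $x$ and $y$ to the same point. It is a pointwise limit of $\epsilon$-fair plans, which proves (2) for $n=2$.

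For larger $n$ we use induction. Fix $\delta>0$. By compactness of $\mathcal S^2$, finitely many $\epsilon$-fair plans suffice to bring every pair within $\delta/2$. By uniform continuity, there is $\delta'>0$ such that each of their words maps sets of diameter at most $\delta'$ to sets of diameter at most $\delta/2$.

First bring groups $1,\dots,n-1$ within $\delta'$, while group $n$ copies the actions of group 1. Then choose from the finite family a plan for groups 1 and $n$, and give its first word to groups $1,\dots,n-1$. All groups end within $\delta$. ∎

### A.5 Proof of Theorem 3.4

**Lemma A.4.** *Under Assumption 2.2, there is $\rho(f)\in[0,1]$ with $|V_t^f(x)-t\rho(f)|\le\tau$ for all $t,x$.*

*Proof.* The sequence $\sup_xV_t^f(x)$ is subadditive, $\inf_xV_t^f(x)$ is superadditive, and they differ by at most $\tau$. By Fekete's lemma they have a common growth rate $\rho(f)$, and $t\rho(f)$ lies between them. ∎

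**Number of epochs.** The true map $f$ always lies in $\mathcal F'$. Let $x_i$ be an uncertain pair that ends epoch $i$. Some $f_i$ in that epoch's $\mathcal F'$ differs from $f$ at $x_i$ by more than $\gamma$. At each earlier $x_j$, both $f_i$ and $f$ are within $\eta$ of the observed transition. By Definition 2.3, at most $d$ epochs end in this way. So there are at most $d+1$ epochs.

**Fairness.** Before the last step of an epoch, no visited pair is uncertain. Those transitions are therefore within $2\gamma+\eta$ of $\hat f$. By Assumption 2.4, states, actions and rewards are within $\sigma$ of the plan at every step of the epoch, including the last. Hence $\mathscr D_t\le\epsilon/2+2\sigma\le\epsilon$. During exploitation the planned trajectories coincide, so the groups' states and actions are within $2\sigma$ of each other.

**Reward.** Consider an epoch with $\ell$ exploitation steps, planned to lead from $x$ to $x'$. By Lemma A.4, their planned reward is at least
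$$V_T^{\hat f}(x)-1-V_{T-\ell}^{\hat f}(x')\ge\ell\rho(\hat f)-2\tau-1 .$$
Since $\rho(\hat f)\ge\rho(f)-1/T$, each group actually earns at least $\ell(\rho(f)-1/T-\sigma)-2\tau-1$.

Let $N$ be the total number of merging and probing steps. Sum over epochs and use $\sup_xV_T^f(x)\le T\rho(f)+\tau$. Together with the fairness bounds, this gives
$$\operatorname{Regret}(T)\le N+(d+2)(2\tau+1)+\sigma T,$$
$$\operatorname{Gap}(T)\le N+2\sigma T,\qquad\operatorname{Distortion}(T)\le\epsilon N+2\sigma T .$$
As $2D\le M$, each epoch contributes at most $M$ to $N$. This proves (b).

**The exact case.** Here the true trajectory agrees with the plan until an uncertain pair is visited. A probe, which exists by the last part of Theorem 3.1, therefore ends its epoch within $2D$ steps. At most $d$ probes can be started, since each would end in this way if run to completion.

A merging plan that is not replaced by a probe contains no uncertain pair, so it succeeds. From then on, all groups receive the same actions and remain equal. Thus $N\le2Dd+M$, and these steps precede all exploitation. Only the single merge has nonzero disparity, at most $\epsilon/2$ per step. This proves (a). ∎

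### A.6 Proof of Theorem 3.5

**Part (a).** The idea is a position on a circle that can be moved only about once every $\tau$ steps. Put $N=\lfloor\tau/180\rfloor$, $k=\lceil\log_2(4N)\rceil$ and $m=k+1$.

An action is $(b,c_1,\dots,c_k)$, and its *mark* is $\max_ic_i$. The state consists of a position $\vartheta\in\mathbb R/\mathbb Z$ and a window $u=(u_{-N},\dots,u_N)$ holding the last $2N+1$ marks. Define the gate
$$F(u)=\min\Big\{1,\ 2k\big(\min_{j\ne0}u_j-u_0\big)_+\Big\}.$$
One step adds $F(u)b$ to $\vartheta$ and shifts the new mark into the window. The reward is $1-\operatorname{dist}(\vartheta,0)$. The gate is positive only when the middle mark is the strict minimum of its window. Times at which it is positive are therefore more than $N$ apart.

*Mixing.* For a window of independent random marks, using $4N\le2^k<8N$ and $k\ge2$,
$$\Pr(F=1)\ge\Pr\Big(u_0\le\frac{1-1/k}2\Big)\Pr\Big(\min_{j\ne0}u_j\ge\frac12\Big)\ge\frac{2^{-k}}4\,(1-2N2^{-k})\ge\frac1{64N}.$$
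At times $2N+2,\dots,3N+1$, the window contains no initial entries, and the events $F=1$ are disjoint. One of them occurs with probability at least $1/64$. Given marks for which this happens, the position after $3N+1$ steps is uniform, because it contains an independent uniform summand $b$.

The laws from all initial states thus share a component of mass at least $1/64$. As $(63/64)^{45}<1/2$ and $45(3N+1)\le\tau$, Assumption 2.1 holds.

*Span.* From any state we can load a window with $F=1$ in $2N+1$ steps, set $\vartheta=0$ in one more, and then play $b=0$. The span is therefore at most $2N+2\le\tau$.

*Delay.* Start the groups at positions $0$ and $1/2$, with windows of zeros. Under an $\epsilon$-fair policy their windows differ by at most $\epsilon$ in each entry. As $F$ is $4k$-Lipschitz, their increments differ by at most $5k\epsilon$. The increments differ only when one of the gates is positive, which happens at most $2j$ times in $jN$ steps. Both gates are zero for the first $N$ steps.

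The positions therefore stay at least $1/4$ apart for
$$N\max\{1,\lfloor1/(40k\epsilon)\rfloor\}\ge\frac{N}{80k\epsilon}$$
steps. At each such step, the average reward of the groups is at most $7/8$, while the benchmark earns 1. For $\epsilon=0$ the positions stay $1/2$ apart forever, and the average reward is $3/4$.

**Part (b).** Let $\mathcal S=\{0,\dots,\tau-1\}\cup\{\star\}$, with reward 1 at $\star$ and 0 elsewhere. Fix distinct actions $k_1,\dots,k_d$, called keys. Model $f_i$ has these transitions:

- From $0$, key $k_i$ leads to $\star$, the other keys lead to $\tau-1$, and all other actions stay at $0$.
- From $j\ge1$, every action leads to $j-1$.
- From $\star$, action $k_1$ stays at $\star$ and all others lead to $0$.

Random actions almost surely lead to $0$ within $\tau$ steps and remain there. The span is at most $\tau$. The models differ at only $d$ pairs, so the eluder dimension is at most $d$.

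Start both groups at $0$ and choose $i$ uniformly. Consider the learner's run in which every key is wrong. In $\tau\lfloor d/4\rfloor$ steps it tries at most $d/2$ keys at state $0$. With probability at least $1/2$, $k_i$ is not among them. The true run is then identical and earns nothing during these steps. The benchmark earns $T$, so the expected regret is at least $\frac12\min\{T,\tau\lfloor d/4\rfloor\}$. ∎

### A.7 Proof of Proposition 3.6

(a) Let $N=2^m$ and $\mathcal S=\{0,\dots,N-1\}$, and list the vertices of $\mathcal A$ as $k_0,\dots,k_{N-1}$. Put $f(s,k_s)=0$, and $f(s,a)=\min\{s+1,N-1\}$ otherwise. Unconstrained actions send any two states to $0$ at once.

At tolerance $\epsilon<1$, two distinct states cannot both be sent to $0$. They remain distinct unless one of them is $N-1$. The larger state rises by at most one per step. Merging $0$ and $1$ therefore takes at least $N-1$ steps.

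(b) Let $\mathcal S=\mathcal A=[0,1]$. Writing $g'$ for the other group, set
$$s_{t+1}^g=\tfrac34a_t^g+\tfrac14\mathbf 1[s_t^g>s_t^{g'}].$$
Under independent uniform actions, every joint transition law has density $16/9$ on $[1/4,3/4]^2$. Any two laws are therefore within $(5/9)^2<1/2$ after two steps. But if $s_t^1>s_t^2$ and $|a_t^1-a_t^2|\le1/6$, then $s_{t+1}^1-s_{t+1}^2\ge1/8$. By induction, the gap persists forever. ∎
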